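# Bousquet's Concentration Inequality Without Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Bousquet's Bennett type upper tail inequality for sub-additive functions of independent variables, with its original hypotheses and constants. The proof applies the Cauchy–Schwarz inequality at the point where an interpolating polynomial is steepest, and needs no entropy inequality. It also yields Bousquet's bound for suprema of sums of independent centered variables bounded above by 1. For these, identical distribution is not needed, and the variance term is the supremum of the variances of the sums.

***L'inégalité de concentration de Bousquet sans entropie***

**Résumé.** *Nous redémontrons, sous les mêmes hypothèses et avec les mêmes constantes, l'inégalité de déviation à droite de Bousquet. L'argument n'utilise pas l'entropie. Il s'applique aussi aux suprema de sommes de variables indépendantes, centrées et majorées par 1, de lois éventuellement distinctes.*

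## Version française abrégée

Soit $Z$ une fonction intégrable de $n$ variables indépendantes. Posons $D_k=Z-\mathbb E_kZ$, où $\mathbb E_k$ intègre la $k$-ième variable. Si $D_k\le1$ pour tout $k$ et si, pour des constantes $c\ge0$ et $v$,
$$\sum_k\big(\mathbb E_k[D_k^2]+cD_k\big)\le v+c(Z-\mathbb EZ),$$
alors $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le v(e^\lambda-1-\lambda)$ pour tout $\lambda\ge0$ (théorème 2.2). Le choix $c=1+u$ redonne le théorème principal de Bousquet (théorème 2.1). Le choix $c=2$ traite les suprema (théorème 2.3).

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables with laws $P_1,\dots,P_n$ on a measurable space $\mathcal X$. Every random variable below is a real measurable function of $(X_1,\dots,X_n)$. For an integrable such variable $Z$, we look for a constant $v\ge0$ with
$$L(\lambda):=\log\mathbb E\big[e^{\lambda(Z-\mathbb EZ)}\big]\le v\,(e^\lambda-1-\lambda)\qquad\text{for all }\lambda\ge0. \tag{1}$$
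Put $h(x)=(1+x)\log(1+x)-x$. By Markov's inequality, (1) implies that for all $x>0$,
$$\mathbb P[Z\ge\mathbb EZ+x]\le e^{-vh(x/v)}\quad\text{and}\quad\mathbb P\Big[Z\ge\mathbb EZ+\sqrt{2vx}+\frac x3\Big]\le e^{-x}. \tag{2}$$

For suprema of empirical processes, bounds of this shape are due to Talagrand [14]. Their constants were improved by the entropy method of Ledoux [8], in work of Massart [10] and Rio [12], until Bousquet [3] obtained (1) itself. We give a simpler proof of Bousquet's main theorem and of its application to suprema. The Bernstein type variant in [3] is a separate statement and is not considered here.

We write $\mathbb E_k$ for integration in $X_k$ alone, and set
$$D_k=Z-\mathbb E_kZ .$$
By independence, the conditional expectations $\mathbb E_k$ commute and $\mathbb E_1\cdots\mathbb E_n=\mathbb E$. Sums over $k$ run from $1$ to $n$.

## 2. Main Results

We begin with the statement to be reproved.

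**Theorem 2.1** (Bousquet [3, Theorem 2.1]). *Let $Z$ be integrable. For each $k$, let $Z_k$ and $Z_k'$ be random variables, with $Z_k$ not depending on $X_k$. Suppose that for some constants $u>0$ and $\sigma$, almost surely,*
$$Z_k'\le Z-Z_k\le1,\qquad Z_k'\le u,\qquad\mathbb E_kZ_k'\ge0\qquad(1\le k\le n),$$
$$\sum_k(Z-Z_k)\le Z,\qquad\sum_k\mathbb E_k\big[(Z_k')^2\big]\le n\sigma^2 .$$
*Then (1) and (2) hold with $v=(1+u)\mathbb EZ+n\sigma^2$.*

A few lines of algebra remove the auxiliary variables from these hypotheses and leave a condition on $Z$ alone. We work with that condition.

**Theorem 2.2.** *Let $Z$ be integrable, with $D_k\le1$ almost surely for every $k$. Suppose that for some constants $c\ge0$ and $v$, almost surely,*
$$\sum_k\big(\mathbb E_k[D_k^2]+cD_k\big)\le v+c\,(Z-\mathbb EZ). \tag{3}$$
*Then $v\ge0$ and $L'(\lambda)\le v(e^\lambda-1)$ for all $\lambda>0$. In particular, (1) and (2) hold.*

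The tail bound for $c=0$ is known; see Maurer [11, Theorem 11]. Theorem 2.1 corresponds to $c=1+u$, and the next result to $c=2$.

**Theorem 2.3.** *Let $\mathcal F$ be a nonempty countable set of $n$-tuples $f=(f_1,\dots,f_n)$ of measurable real functions on $\mathcal X$, and let $V<\infty$. Suppose that every $f\in\mathcal F$ satisfies*
$$f_k(X_k)\le1\ \text{a.s.},\qquad\mathbb Ef_k(X_k)=0\quad(1\le k\le n),\qquad\sum_k\mathbb E\big[f_k(X_k)^2\big]\le V .$$
*Then $Z=\sup_{f\in\mathcal F}\sum_kf_k(X_k)$ satisfies (1) and (2) with $v=V+2\mathbb EZ$. If moreover $|f_k(X_k)|\le1$ a.s. for all $f$ and $k$, the same holds for $Z=\sup_{f\in\mathcal F}|\sum_kf_k(X_k)|$.*

Taking identically distributed variables, $f_1=\dots=f_n$ and $V=n\sigma^2$ gives [3, Theorem 2.3]. For general laws and $|f_k|\le1$, Klein and Rio [7, Theorem 1.1] proved, with the same $v$,
$$L(\lambda)\le\frac{v\lambda}2\Big(\exp\Big(\frac{e^{2\lambda}-1}2\Big)-1\Big).$$
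Theorem 2.3 sharpens this, since $e^\lambda-1-\lambda\le\lambda(e^\lambda-1)/2$. Samson [13] also obtained Bennett type bounds for general laws, by infimum convolution.

## 3. Sketch of the proofs

The proof in [3] starts from Massart's modified logarithmic Sobolev inequality, which rests on the tensorization of entropy. It then uses a decoupling inequality and a two-parameter calculus lemma, proved by counting zeros of derivatives. Finally it solves a differential inequality relating $L'$ to $L$. The later accounts in [2, Section 12.4] and [9, Section 3.2.2] retain the logarithmic Sobolev inequality, the calculus lemma and the differential inequality.

We use none of these steps. Instead we view $L'(\lambda)$ as a covariance and bound it directly, for each fixed $\lambda$.

Assume the hypotheses of Theorem 2.2. They are unchanged by adding a constant to $Z$, so let $\mathbb EZ=0$. Taking expectations in (3) gives $\sum_k\mathbb E[D_k^2]\le v$, hence $v\ge0$. By telescoping,
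$$Z=\sum_k\mathbb E_1\cdots\mathbb E_{k-1}D_k\le n .$$
Thus $L$ is finite and continuous on $[0,\infty)$, and differentiable on $(0,\infty)$. Fix $\lambda>0$ and put
$$U=\frac{e^{\lambda Z}}{\mathbb Ee^{\lambda Z}},\qquad U_k=\mathbb E_kU,\qquad I=\sum_k\mathbb E\Big[\frac{(U-U_k)^2}{U_k}\Big].$$
The variables $U$ and $U_k$ are positive and bounded. For $p\in[0,1]$, define
$$T_p=\prod_k\big(p\,\mathrm{Id}+(1-p)\mathbb E_k\big),\qquad M(p)=\mathbb E[U\,T_pZ].$$
This is the usual noise operator, which resamples each coordinate with probability $1-p$. Let $T_p^k$ be the same product with its $k$-th factor omitted. The function $M$ is a polynomial, and the definitions and the product rule give
$$M(0)=0,\qquad M(1)=L'(\lambda),\qquad M'(p)=\sum_k\mathbb E\big[U\,T_p^kD_k\big]. \tag{4}$$
It is therefore enough to bound the largest slope
$$\mu=\max_{0\le p\le1}M'(p).$$
The two hypotheses of Theorem 2.2 give one comparison each between $\mu$ and $I$.

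**Lemma 3.1.** *In this setting, $I\le(e^\lambda-1)\,\mu$.*

**Lemma 3.2.** *In this setting, $\mu^2\le v\,I$.*

Together they give $L'(\lambda)\le\mu\le v(e^\lambda-1)$. The first lemma comes from $D_k\le1$ and the convexity of the exponential. For the second, we apply $T_p$ to (3) and average against $U$. The terms containing $c$ become $c(M(p)-pM'(p))$, which is nonpositive where $M$ is steepest. The Cauchy–Schwarz inequality then finishes the proof.

The idea of bounding $L'$ through an interpolation formula for the covariance is taken from Bobkov, Götze and Houdré [1] and Houdré and Privault [6]. Chatterjee [4, Section 3.6] uses a related approach, with exchangeable pairs, to get Bernstein type bounds under a self-bounding condition. Lemma 3.2 has the form of a transportation–information inequality [5]. What we add is condition (3) and its use at the steepest point, which disposes of the self-bounding term with no loss in the constants. Complete proofs are in the Appendix.

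## Appendix: Detailed Proofs

*Proof of Lemma 3.1.* By convexity, the chord slope $(e^{\lambda w}-1)/w$ is nondecreasing in $w$. Since $w(e^{\lambda w}-1)\ge0$, it follows that
$$(e^{\lambda w}-1)^2\le(e^\lambda-1)\,w\,(e^{\lambda w}-1)\qquad\text{for }w\le1 .$$
We have $U/U_k=e^{\lambda(D_k-a_k)}$, where $a_k=\lambda^{-1}\log\mathbb E_ke^{\lambda D_k}$. Jensen's inequality and $D_k\le1$ give $0\le a_k\le1$. So we may take $w=D_k-a_k$ and multiply by $U_k$:
$$\frac{(U-U_k)^2}{U_k}\le(e^\lambda-1)(D_k-a_k)(U-U_k).$$
Neither $a_k$ nor $U_k$ depends on $X_k$, so $\mathbb E[a_k(U-U_k)]=\mathbb E[D_kU_k]=0$. Taking expectations and summing, we get from (4)
$$I\le(e^\lambda-1)\sum_k\mathbb E[UD_k]=(e^\lambda-1)M'(1)\le(e^\lambda-1)\mu .\qquad\square$$

*Proof of Lemma 3.2.* Choose $p\in[0,1]$ with $M'(p)=\mu$. Since $M(0)=0$, we have $M(p)\le p\mu$. Put $Y_k=T_p^kD_k$, so that $\mu=\sum_k\mathbb E[UY_k]$ by (4).

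All our operators commute, and $\mathbb E_kD_k=0$. Also, $T_p$ and $T_p^k$ are convex combinations of conditional expectations, so they preserve order and constants and satisfy Jensen's inequality. Hence
$$\mathbb E_kY_k=0,\qquad T_pD_k=pY_k,\qquad T_p\mathbb E_k[D_k^2]=\mathbb E_kT_p^k[D_k^2]\ge\mathbb E_k[Y_k^2].$$
Applying $T_p$ to (3) therefore gives
$$\sum_k\mathbb E_k[Y_k^2]+cp\sum_kY_k\le v+c\,T_pZ .$$
Multiply by $U$ and take expectations. Since $\mathbb E\big[U\,\mathbb E_k[Y_k^2]\big]=\mathbb E[U_kY_k^2]$, we obtain
$$\sum_k\mathbb E[U_kY_k^2]\le v+c\big(M(p)-p\mu\big)\le v .$$
Finally, $\mathbb E[U_kY_k]=0$, so by the Cauchy–Schwarz inequality
$$\mu^2=\Big(\sum_k\mathbb E\big[(U-U_k)Y_k\big]\Big)^2\le I\sum_k\mathbb E[U_kY_k^2]\le vI .\qquad\square$$

*Proof of Theorem 2.2.* The lemmas give $\mu^2\le v(e^\lambda-1)\mu$. As $v\ge0$, this forces $\mu\le v(e^\lambda-1)$. By (4),
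$$L'(\lambda)=M(1)-M(0)\le\mu\le v(e^\lambda-1).$$
Integrating from $L(0)=0$ gives (1). The passage to (2) is recalled at the end. $\square$

*Proof of Theorem 2.1.* Put $c=1+u$ and $\Delta_k=Z-Z_k$. The variable $\Delta_k$ lies between $Z_k'$ and $1$, so it is square integrable and $\mathbb E_k\Delta_k\ge0$. Hence $D_k=\Delta_k-\mathbb E_k\Delta_k\le1$.

We now use an observation from [3]. Since $\Delta_k-Z_k'\ge0$ and $\Delta_k+Z_k'\le c$, we have $\Delta_k^2-(Z_k')^2\le c(\Delta_k-Z_k')$. With $\mathbb E_kZ_k'\ge0$, this gives
$$\mathbb E_k[D_k^2]\le\mathbb E_k[\Delta_k^2]\le\mathbb E_k\big[(Z_k')^2\big]+c\,\mathbb E_k\Delta_k .$$
Add $cD_k$ and sum over $k$:
$$\sum_k\big(\mathbb E_k[D_k^2]+cD_k\big)\le n\sigma^2+c\sum_k\Delta_k\le n\sigma^2+cZ .$$
This is (3) with $v=n\sigma^2+c\,\mathbb EZ$, so Theorem 2.2 applies. $\square$

*Proof of Theorem 2.3.* The statement with absolute values follows from the other by passing to $\mathcal F\cup(-\mathcal F)$. After changes on null sets, we may assume that $f_k\le1$ everywhere.

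Suppose first that $\mathcal F$ is finite. Fix $x\in\mathcal X^n$ and an $f\in\mathcal F$ attaining the maximum $Z(x)$. For a given $k$, let $x^y$ be $x$ with its $k$-th coordinate replaced by $y$, and put
$$d(y)=D_k(x^y)=Z(x^y)-(\mathbb E_kZ)(x).$$
Both $d$ and $f_k$ are centered and square integrable under $P_k$. Since $f$ also competes in the maximum at $x^y$, we have $Z(x^y)\ge Z(x)-f_k(x_k)+f_k(y)$. Equivalently,
$$D_k(x)-f_k(x_k)\le d(y)-f_k(y). \tag{5}$$
Integrating (5) against $P_k$ gives $D_k(x)\le f_k(x_k)\le1$. As $x$ was arbitrary, $D_k\le1$ everywhere. Thus $1-d$ is a probability density with respect to $P_k$. Integrating (5) against this density gives
$$D_k(x)-f_k(x_k)\le\int(f_kd-d^2)\,\mathrm dP_k\le\frac12\int f_k^2\,\mathrm dP_k-\frac12\,\mathbb E_k[D_k^2](x).$$
The same $f$ serves for every $k$, so summing yields
$$\sum_k\big(\mathbb E_k[D_k^2]+2D_k\big)\le V+2Z .$$
This is (3) with $c=2$ and $v=V+2\mathbb EZ$, and Theorem 2.2 gives (1).

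For countable $\mathcal F$, take nonempty finite subsets increasing to $\mathcal F$. Their maxima are integrable and increase to $Z\le n$, so (1) passes to the limit by monotone convergence. $\square$

*Proof that (1) implies (2).* This computation is standard. Markov's inequality gives
$$\mathbb P[Z\ge\mathbb EZ+t]\le\exp\big(v(e^\lambda-1-\lambda)-\lambda t\big)\qquad(\lambda\ge0).$$
If $v=0$, letting $\lambda\to\infty$ shows that this probability vanishes for $t>0$; the first bound in (2) is then read as $0$.

Let $v>0$. The choice $t=x$ and $\lambda=\log(1+x/v)$ gives the first bound. For the second, put $s=\sqrt{2x/v}$, $\lambda=s/(1+s/3)$ and $t=\sqrt{2vx}+x/3=vs+x/3$. Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$,
$$e^\lambda-1-\lambda\le\frac{\lambda^2}{2(1-\lambda/3)}=\frac{\lambda s}2 .$$
The exponent is therefore at most $-\lambda(vs/2+x/3)=-\lambda x(1/s+1/3)=-x$. $\square$
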